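\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\kld}{\mathrm{KL}}

\begin{document}
\title[Convergence time of the Physarum dynamics]{A Short Proof of the Convergence Time Bound\\ for the Physarum Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Physarum dynamics is a system of differential equations, inspired by a slime mold, that solves linear programs with positive costs. Bonifaci showed that from a feasible start it is within a factor $1+\eps$ of optimal after time $(6/\eps)(\ln\rho_0+K)$. Here $\rho_0$ is the initial approximation ratio and $K$ is a relative entropy between the normalized optimal and initial points. We give a short proof of the stronger bound $\ln\rho_0+K/\eps$. The proof integrates the dynamics once and takes two inner products; it needs no potential function. The new bound holds for all $\eps>0$ and implies Bonifaci's for $\eps\le 6$, which we show to be exactly the range where the latter is true.
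\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}
When a natural process solves an optimization problem, one can ask for its running time, as one would for any algorithm. A much studied case is the slime mold \emph{Physarum polycephalum}, which finds short routes through mazes \cite{NYT}. Tero, Kobayashi and Nakagaki \cite{TKN} modeled this behavior by differential equations, and a directed version of their model turns out to solve linear programming (LP) problems with positive costs \cite{JZ,SV}.

Bonifaci \cite{Bonifaci} bounded the time that this dynamics needs to reach a given relative accuracy. His bound involves no subdeterminants of the constraint matrix, and it is logarithmic in the initial cost. The purpose of this paper is to derive it, in a sharper form, from a single identity that holds at each fixed time.

\subsection{Linear programming and the Physarum dynamics}
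\label{sec:def}
Our setting is that of \cite{Bonifaci}. The data are finite sets $N$ and $E$, a matrix $\vec A\in\Real^{N\times E}$ of full row rank, and vectors $\vec b\in\Real^N$ and $\vec c\in\Real^E_{>0}$. The problem is
\begin{equation}
\label{eq:LP}
\min\ \cost(\vec x):=\vec c\tp\vec x
\qquad\text{s.t. }\ \vec A\vec x=\vec b,\quad \vec x\ge\vec 0 .
\end{equation}
We suppose that it is feasible and that $\vec b\ne\vec 0$. Fix any optimal solution $\vec x^*$, and put $\opt:=\cost(\vec x^*)>0$.

To a point $\vec x\in\Omega:=\Real^E_{>0}$ we attach the diagonal matrix $\vec C$ with entries $x_j/c_j$ and the vector $\vec p:=(\vec A\vec C\vec A\tp)^{-1}\vec b$, which depends continuously on $\vec x$. The \emph{Physarum dynamics} is
\begin{equation}
\label{eq:ode}
\dot{\vec x}=\vec C\vec A\tp\vec p-\vec x .
\end{equation}
Every initial point in $\Omega$ determines a unique solution $\vec x:[0,\infty)\to\Omega$ \cite[Theorem~1.1]{SV}. As in \cite{Bonifaci}, this fact only ensures that there is a trajectory to speak of; it plays no part in the estimates.

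The share of the cost carried by each coordinate defines the probability vectors $\vec\xi(t)$ and $\vec\xi^*$, with entries
\[
\xi_j(t):=\frac{c_jx_j(t)}{\cost(\vec x(t))},\qquad
\xi_j^*:=\frac{c_jx_j^*}{\opt}.
\]
For probability vectors $\vec u\ge\vec 0$ and $\vec v>\vec 0$, the \emph{relative entropy} is $\kld(\vec u,\vec v):=\sum_j u_j\ln(u_j/v_j)$, where terms with $u_j=0$ are omitted.

\subsection{Our contribution}
\label{sec:our}
We prove the following statement.

\begin{theorem}
\label{thm:main}
Let $\vec x:[0,\infty)\to\Omega$ solve \eqref{eq:ode} with $\vec A\vec x(0)=\vec b$. Then $\vec x(t)$ is feasible for all $t\ge0$, and for every $\eps>0$ we have $\cost(\vec x(t))\le(1+\eps)\,\opt$ whenever
\begin{equation}
\label{eq:new}
t\ge\ln\frac{\cost(\vec x(0))}{\opt}+\frac1\eps\,\kld(\vec\xi^*,\vec\xi(0)).
\end{equation}
In particular, for $0<\eps\le6$ the same conclusion holds whenever
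\begin{equation}
\label{eq:old}
t\ge\frac6\eps\left(\ln\frac{\cost(\vec x(0))}{\opt}+\kld(\vec\xi^*,\vec\xi(0))\right),
\end{equation}
and also, with $\mu:=\max_{j\in E}x_j^*/x_j(0)$, whenever
\begin{equation}
\label{eq:old-mu}
t\ge\frac6\eps\left(2\ln\frac{\cost(\vec x(0))}{\opt}+\ln\mu\right).
\end{equation}
\end{theorem}

Feasibility and the bounds \eqref{eq:old} and \eqref{eq:old-mu} make up the main result of Bonifaci \cite[Theorem~1.1]{Bonifaci}. That result is stated for all $\eps>0$, while its proof, which applies \cite[Lemma~4.4]{Bonifaci} with parameter $\eps/3$, covers $\eps<3/2$. Our condition $\eps\le6$ cannot be relaxed: for every $\eps>6$, both \eqref{eq:old} and \eqref{eq:old-mu} are insufficient on an LP with two variables (Proposition~\ref{prop:six}). This is a minor correction, since small $\eps$ is the case of interest. The bound \eqref{eq:new} needs no restriction on $\eps$, and its coefficients $1$ and $1/\eps$ are both optimal (Proposition~\ref{prop:sharp}).

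\subsection{Related work}
\label{sec:related}
The directed dynamics was analyzed on networks by Ito et al.\ \cite{IJNT} and extended to linear programs by Johannson and Zou \cite{JZ}. Straszak and Vishnoi \cite{SV} proved exponential convergence from any positive start, at a rate that depends on the subdeterminants of $\vec A$.

Bonifaci's proof\footnote{For papers listed with an arXiv identifier, statement numbers and comparisons refer to the arXiv version.} follows the potential $\ln(\cost(\vec x(t))/\opt)+\kld(\vec\xi^*,\vec\xi(t))$ over time. It bounds the derivative in terms of an electrical energy by the Cauchy--Schwarz inequality, and then removes the energy by a case distinction. It also uses Thomson's principle to show that the cost is monotone. We borrow the vectors $\vec\xi(t)$ and $\vec\xi^*$ from that proof, along with the passage from \eqref{eq:old} to \eqref{eq:old-mu}, but we need none of the steps just described.

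Our starting point, the integrated form of the dynamics in Lemma~\ref{lem:basic}(b), is known. Ito et al.\ use it for networks \cite[Section~3.4.1]{IJNT}. It is the optimality condition behind the description of feasible trajectories as entropy-regularized central paths \cite[Section~4.3]{SV}. Alvarez, Bolte and Brahic \cite[Section~3.3]{ABB} give it, with earlier references, for general Hessian gradient flows of a linear objective. Testing such a condition against $\vec x(t)-\vec x^*$ is also a standard step in the analysis of Bregman proximal methods \cite{CT}.

The usual estimate from that theory \cite[Proposition~4.1]{ABB} (see also \cite[Corollary~2.3]{MCM}), applied with the entropy $\sum_jc_jx_j\ln x_j$, reads
\[
\frac{\cost(\vec x(t))}{\opt}-1\le
\frac{\kld(\vec\xi^*,\vec\xi(0))+\rho_0-1-\ln\rho_0}{t},
\qquad \rho_0:=\frac{\cost(\vec x(0))}{\opt}.
\]
The resulting time bound is linear in $\rho_0$, so it does not imply \eqref{eq:old}. The Lyapunov function of Facca et al.\ \cite{FKKM} also contains a term linear in the cost. What we add is to normalize \emph{before} testing against $\vec x(t)$ and $\vec x^*$. Because the weights in the entropy are the costs themselves, the normalizing factor becomes a shift of time, and $\rho_0$ enters only through its logarithm. We have not seen this argument, or the bound \eqref{eq:new}, in earlier work.

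\subsection{Organization of the paper}
Section~\ref{sec:basic} integrates the dynamics, and Section~\ref{sec:cost} proves Theorem~\ref{thm:main}. Section~\ref{sec:two}, which is not needed for the proof, gives the two examples showing that the theorem is tight.

\section{Basic properties of the dynamics}
\label{sec:basic}
\subsection{Notation}
We abbreviate
\[
\rho(t):=\frac{\cost(\vec x(t))}{\opt},\qquad \rho_0:=\rho(0),\qquad
K:=\kld(\vec\xi^*,\vec\xi(0)).
\]
Recall that relative entropy is nonnegative: since $\ln z\ge1-1/z$ for $z>0$, we have $\kld(\vec u,\vec v)\ge\sum_{j:\,u_j>0}(u_j-v_j)\ge0$.

\subsection{The dynamics in integrated form}
Both parts of the next lemma are standard; for (a) see, e.g., \cite{Bonifaci,FKKM}, and for (b) see Section~\ref{sec:related}.

\begin{lemma}
\label{lem:basic}
Let $\vec x$ be as in Theorem~\ref{thm:main} and let $t\ge0$. Then
\begin{enumerate}
\item[(a)] $\vec A\vec x(t)=\vec b$;
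\item[(b)] the vector $\vec y:=\int_0^t\vec p(s)\,ds$ satisfies
\[
(\vec A\tp\vec y)_j=c_j\left(t+\ln\frac{x_j(t)}{x_j(0)}\right)
\qquad\text{for all } j\in E.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Multiplying \eqref{eq:ode} by $\vec A$ gives $\vec A\dot{\vec x}=\vec b-\vec A\vec x$. Hence $\vec A\vec x(t)-\vec b=e^{-t}(\vec A\vec x(0)-\vec b)=\vec 0$.

(b) Coordinate $j$ of \eqref{eq:ode} says that $(\vec A\tp\vec p)_j=c_j(1+\dot x_j/x_j)$. Integrate over $[0,t]$.
\end{proof}

\section{Convergence in cost value}
\label{sec:cost}
The vector $\vec A\tp\vec y$ has the same inner product, $\vec b\tp\vec y$, with every feasible point. We compute this number once at $\vec x(t)$ and once at $\vec x^*$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasibility follows from Lemma~\ref{lem:basic}(a) and $\vec x(t)\in\Omega$. Fix $t\ge0$ and define the shifted time
\[
\tau:=t-\ln\rho_0+\ln\rho(t).
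\]
Since $c_jx_j/\opt=\rho\,\xi_j$ at all times, Lemma~\ref{lem:basic}(b) can be written as
\[
(\vec A\tp\vec y)_j=c_j\left(\tau+\ln\frac{\xi_j(t)}{\xi_j(0)}\right).
\]
Multiply this by $x_j(t)/\opt$ and sum over $j$; then do the same with $x_j^*/\opt$. As $\vec A\vec x(t)=\vec A\vec x^*=\vec b$, the results are
\begin{align*}
\frac{\vec b\tp\vec y}{\opt}
&=\rho(t)\sum_j\xi_j(t)\left(\tau+\ln\frac{\xi_j(t)}{\xi_j(0)}\right)
=\rho(t)\bigl(\tau+\kld(\vec\xi(t),\vec\xi(0))\bigr)\ge\rho(t)\,\tau,\\
\frac{\vec b\tp\vec y}{\opt}
&=\sum_j\xi_j^*\left(\tau+\ln\frac{\xi_j(t)}{\xi_j(0)}\right)
=\tau+K-\kld(\vec\xi^*,\vec\xi(t))\le\tau+K .
\end{align*}
Therefore
\[
(\rho(t)-1)\,\tau\le K .
\]
If $\rho(t)>1+\eps$, this gives $t-\ln\rho_0<\tau\le K/(\rho(t)-1)\le K/\eps$, so \eqref{eq:new} does not hold. Thus \eqref{eq:new} implies $\rho(t)\le1+\eps$, as claimed.

For $\eps\le6$, condition \eqref{eq:old} implies \eqref{eq:new}, because $\ln\rho_0\ge0$ and $K\ge0$. Finally, $\xi_j^*/\xi_j(0)=\rho_0\,x_j^*/x_j(0)\le\rho_0\mu$ for all $j$. Hence $K\le\ln\rho_0+\ln\mu$, and \eqref{eq:old-mu} implies \eqref{eq:old}.
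\end{proof}

\section{Physarum dynamics in two variables}
\label{sec:two}
Both examples below have one constraint, with $\vec x^*=(1,0)$ and $\opt=1$. The first explains the condition $\eps\le6$.

\begin{proposition}
\label{prop:six}
For every $\eps>6$ there are an instance of \eqref{eq:LP}, a feasible start in $\Omega$, and a time $t$ satisfying \eqref{eq:old} and \eqref{eq:old-mu}, such that $\cost(\vec x(t))>(1+\eps)\,\opt$.
\end{proposition}
\begin{proof}
Minimize $x_1+x_2$ subject to $x_1-x_2=1$ and $\vec x\ge\vec 0$, starting from $\vec x(0)=\frac12(M+1,M-1)$ with $M>1$. Then
\[
\rho_0=M,\qquad K=\ln\frac{2M}{M+1}<\ln2,\qquad \mu=\frac2{M+1},
\]
so $t:=(6/\eps)\ln(2M)$ satisfies \eqref{eq:old} and \eqref{eq:old-mu}. Here $\rho=x_1+x_2$ and $p=1/\rho$. Adding the two coordinates of \eqref{eq:ode} gives $\dot\rho=(x_1-x_2)p-\rho=1/\rho-\rho\ge-\rho$. Hence
\[
\rho(t)\ge Me^{-t}=2^{-6/\eps}M^{1-6/\eps},
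\]
which exceeds $1+\eps$ when $M$ is large.
\end{proof}

A second example, on the unit simplex, completes the proof that \eqref{eq:new} is tight.

\begin{proposition}
\label{prop:sharp}
Fix $\eps>0$ and real numbers $\alpha,\beta,\gamma$. Suppose that, for every instance and every feasible start in $\Omega$, we have $\rho(t)\le1+\eps$ for all $t\ge\max\{0,\ \alpha\ln\rho_0+\beta K+\gamma\}$. Then $\alpha\ge1$ and $\beta\ge1/\eps$.
\end{proposition}
\begin{proof}
In the preceding example $K$ is bounded, and $\rho(t)\le1+\eps$ forces $t\ge\ln M-\ln(1+\eps)$. Letting $M\to\infty$ gives $\alpha\ge1$.

Now take $\eta>\eps$ and $0<\delta<1-\eps/\eta$. Minimize $x_1+(1+\eta)x_2$ subject to $x_1+x_2=1$ and $\vec x\ge\vec 0$, starting from $(\delta,1-\delta)$. Then $\rho=1+\eta x_2\le1+\eta$ and $K=\ln(\rho_0/\delta)$. The two entries of $\vec A\tp\vec y$ are equal, so Lemma~\ref{lem:basic}(b) gives
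\[
\eta t=\ln\frac{x_1(t)}{\delta}+(1+\eta)\ln\frac{1-\delta}{x_2(t)} .
\]
If $\rho(t)\le1+\eps$, then $x_2(t)\le\eps/\eta<1-\delta$ and $x_1(t)\ge1-\eps/\eta$, and so $\eta t\ge\ln(1/\delta)+\ln(1-\eps/\eta)$. As $\delta\to0$, the term $\ln\rho_0$ stays bounded and $K=\ln(1/\delta)+O(1)$. Therefore $\beta\ge1/\eta$. Letting $\eta$ decrease to $\eps$ finishes the proof.
\end{proof}

\begin{thebibliography}{10}

\bibitem{ABB}
F.~Alvarez, J.~Bolte, and O.~Brahic.
Hessian Riemannian gradient flows in convex programming.
\emph{SIAM J. Control Optim.}, 43(2):477--501, 2004. arXiv:1811.10331.

\bibitem{Bonifaci}
V.~Bonifaci.
On the convergence time of a natural dynamics for linear programming.
arXiv:1611.06729, 2016. Later versions in \emph{Proc.\ ISAAC 2017}, LIPIcs 92, 17:1--17:12, and in \emph{Algorithmica}, 2020.

\bibitem{CT}
G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
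\emph{SIAM J. Optim.}, 3(3):538--543, 1993.

\bibitem{FKKM}
E.~Facca, A.~Karrenbauer, P.~Kolev, and K.~Mehlhorn.
Convergence of the non-uniform directed Physarum model.
arXiv:1906.07781, 2019.

\bibitem{IJNT}
K.~Ito, A.~Johansson, T.~Nakagaki, and A.~Tero.
Convergence properties for the Physarum solver.
arXiv:1101.5249, 2011.

\bibitem{JZ}
A.~Johannson and J.~Zou.
A slime mold solver for linear programming problems.
In \emph{Proc.\ Computability in Europe}, pages 344--354, 2012.

\bibitem{MCM}
J.~M\"uller, S.~\c{C}ayc{\i}, and G.~Mont\'ufar.
Fisher-Rao gradient flows of linear programs and state-action natural policy gradients.
arXiv:2403.19448, 2024.

\bibitem{NYT}
T.~Nakagaki, H.~Yamada, and \'A.~T\'oth.
Maze-solving by an amoeboid organism.
\emph{Nature}, 407:470, 2000.

\bibitem{SV}
D.~Straszak and N.~K. Vishnoi.
On a natural dynamics for linear programming.
In \emph{Proc.\ ITCS}, page 291, 2016. Full version: arXiv:1511.07020.

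\bibitem{TKN}
A.~Tero, R.~Kobayashi, and T.~Nakagaki.
A mathematical model for adaptive transport network in path finding by true slime mold.
\emph{J. Theoret. Biol.}, 244:553--564, 2007.

\end{thebibliography}
\end{document}
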